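# Bernstein's Constant and the Limits of Sharp Variance Bounds with Many Covariate Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of a regression-adjusted treatment effect estimator is not identified in a finite population. Mikhaeil and Green give the smallest upper bound that depends only on the marginal distributions of the adjusted potential outcomes. Conditioning on the covariates gives a smaller bound, and we ask how much of this improvement an estimator can deliver. We consider balanced completely randomized experiments with $N$ units, adjusted outcomes in $[0,1]$, and a covariate with $K$ values, and we scale variances by $N$.

Suppose that an estimator must be asymptotically conservative uniformly over fixed populations, and that its tightness is evaluated on i.i.d. populations. If $K\to\infty$ and $N/K\to\infty$, its smallest possible worst-case excess over the conditional bound is
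$$(2\beta+o(1))\sqrt{\frac{K}{N\log\min(K,N/K)}},$$
where $\beta=0.28016\ldots$ is Bernstein's constant. We then take equally likely covariate values whose outcome distributions are drawn independently from a common law. If $K/N\to\infty$, no such estimator improves on the marginal bound. If validity is required only under random sampling, the best attainable bound instead follows a staircase with a step at $K=N^{m/(m-1)}$ for every $m\ge2$.

## 1 Introduction

Design-based confidence intervals rest on upper bounds for a variance that the experiment does not identify. For the difference in means, Aronow et al. (2014) show that the best bound based on the two marginal outcome distributions comes from pairing their quantiles. Mikhaeil and Green (2024) extend this bound to general regression adjustment and prove that it can be estimated consistently.

Their bound uses the covariates only to form residuals. Pairing quantiles within each covariate stratum gives a conditional bound that is never larger and can be much smaller (Wang et al., 2020). The obstacle is that strata multiply quickly: ten binary covariates already define more than a thousand. Quantiles estimated in small strata are noisy, and a plug-in estimator mistakes this noise for effect heterogeneity. It then understates the variance.

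This paper determines how closely a conservative estimator can approach the conditional bound, for balanced experiments with bounded adjusted outcomes and $K$ strata. Our main result, Proposition 1, concerns estimators that are valid for all fixed populations. When both the number of strata and their average size grow, it gives the optimal worst-case excess on i.i.d. populations, with its exact constant. The lower bound applies to all such estimators, and we construct one that matches it.

The formula changes at $K=\sqrt N$. Below this point, our lower bound compares two random populations that are difficult to tell apart. Above it, the two populations produce *exactly* the same distribution of data. This is possible because units in a fixed stratum need not behave like independent draws.

Our second result, Proposition 3, concerns more strata than units, with equally likely strata drawn from a common law. Here the bound of Mikhaeil and Green is optimal among estimators valid for all fixed populations. If the units are known to be a random sample, it can still be improved, for suitable outcome distributions, until $K$ reaches order $N^2$. The improvement comes in infinitely many steps, and we identify the best bound on each one.

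**Related work:** The closest result is due to Wang et al. (2020). They estimate the finite-population conditional bound consistently when $K^2\log K=o(N)$, assuming fourth moments and a lower bound on stratum shares. We assume bounded outcomes, but allow arbitrary shares and every diverging $K=o(N)$, and we prove optimality. Ding et al. (2019) bound effect variation using residual quantiles, and Yu et al. (2024) use stratum-wise bounds in stratified designs. Under i.i.d. sampling, Ji et al. (2023) give dual bounds that are tight when conditional distributions can be learned, and Lin et al. (2026) give rates under smoothness. Requiring design-based validity while comparing tightness under a sampling model follows Bai et al. (2025), among others.

Our methods build on work about nonsmooth functionals. Moment-matched priors and unbiased estimation of approximations to $|x|$ come from Lepski et al. (1999) and Cai and Low (2011); see Jiao et al. (2018) for discrete distributions. Cai and Low obtain Bernstein's constant for bounded normal means, and the optimal rate for unbounded means. Our lower bound also uses the fact that finite exchangeable sequences need not be mixtures of i.i.d. sequences (Diaconis and Freedman, 1980). Thresholds created by repeated values are familiar in distribution testing (Raskhodnikova et al., 2009; Valiant, 2011), and Tian et al. (2017) study what small groups reveal about a population of parameters. Lee and Weidner (2021) use repeated covariate values to build a hierarchy of bounds on average effects under limited overlap.

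## 2 Setup

A finite population $\mathcal U_N$ consists of $N$ units, with $N$ even. Unit $i$ has potential outcomes $Y_i(1),Y_i(0)$ and a covariate $X_i\in\{1,\dots,K\}$, where $K=K_N$. Units with the same covariate value form a stratum. The assignment $Z$ treats a uniformly chosen half of all units, independently of the population.

Fix outcome models $f_1,f_0$, and write $\varepsilon_i(q)=Y_i(q)-f_q(X_i)$ and $\varepsilon_i=(\varepsilon_i(1),\varepsilon_i(0))$. The regression-adjusted estimator is
$$\hat\tau_N=\frac2N\sum_{i=1}^N(2Z_i-1)\varepsilon_i(Z_i)+\frac1N\sum_{i=1}^N\big(f_1(X_i)-f_0(X_i)\big).$$
Let $S^2$ and $S$ denote finite-population variances and covariances with divisor $N-1$. The scaled randomization variance is
$$V_N:=N\operatorname{Var}(\hat\tau_N\mid\mathcal U_N)=S^2\big(\varepsilon(1)+\varepsilon(0)\big).$$

**Assumption 1** (Bounded adjusted outcomes). $\varepsilon_i\in[0,1]^2$ for every $i$.

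We maintain this assumption except in Section 4.2, where the raw outcomes are bounded instead. Other known ranges reduce to it by shifting and scaling.

A variance estimator $\hat V_N$ is any measurable function of $(X_i,Z_i,\varepsilon_i(Z_i))_{i\le N}$. We call it *design-conservative* if
$$\inf_{\mathcal U_N}\ \mathbb P(\hat V_N\ge V_N\mid\mathcal U_N)\to1 .$$
To measure tightness, let $\mathcal P_K$ be the set of all laws of $(X,\varepsilon)$ on $\{1,\dots,K\}\times[0,1]^2$. We write $\mathbb P_P$ when the units are i.i.d. from $P\in\mathcal P_K$. The target remains the randomization variance $V_N$ of the realized population.

## 3 Sharp Variance Bounds with Covariates

### 3.1 Marginal and Conditional Bounds

For $e=(e_1,e_0)$ and $t=(t_1,t_0)$ in $[0,1]^2$, let
$$d_t(e)=\mathbf 1\{e_1>t_1\}-\mathbf 1\{e_0>t_0\}.$$
Integrating over $t\in[0,1]^2$ gives $\int|d_t(e)|\,dt=e_1+e_0-2e_1e_0$. For a law $H$ on $[0,1]^2$, we obtain a form of Hoeffding's covariance identity:
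$$v(H):=\operatorname{Var}_H(e_1+e_0)=u(H)-\int\mathbb E_H|d_t|\,dt,\tag{1}$$
where
$$u(H)=\mathbb E_H[e_1^2+e_0^2+e_1+e_0]-(\mathbb E_H[e_1+e_0])^2$$
depends only on the marginals. We have $0\le v\le1$ and $V_N=\frac N{N-1}v(\Gamma_N)$, where $\Gamma_N$ is the empirical law of the $\varepsilon_i$.

Always $\mathbb E_H|d_t|\ge|\mathbb E_Hd_t|$, and the comonotone coupling gives equality for every $t$. On our scale, the bound of Mikhaeil and Green is therefore
$$\mathrm{SVB}(H)=u(H)-\int|\mathbb E_Hd_t|\,dt .$$
Now let $P$ have stratum probabilities $p_x$, conditional laws $H_x$, and overall law $\bar H=\sum_xp_xH_x$. The largest value of $v$ compatible with the marginals in every stratum is the conditional bound
$$\mathrm{CSVB}(P)=u(\bar H)-\sum_xp_x\int|\mathbb E_{H_x}d_t|\,dt .$$

One binary family will supply most of our examples. For $\delta\in[-1,1]$, let $J_\delta$ put mass $\max(\delta,0)$ on $(1,0)$, mass $\max(-\delta,0)$ on $(0,1)$, and mass $(1-|\delta|)/2$ on each of $(0,0)$ and $(1,1)$. If $H_x=J_{\delta_x}$, then
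$$\mathrm{SVB}(\bar H)=1-\Big|\sum_xp_x\delta_x\Big|,\qquad v(\bar H)=\mathrm{CSVB}(P)=1-\sum_xp_x|\delta_x|.\tag{2}$$

### 3.2 Approximation of the Absolute Value

Let $E_m$ be the error of the best uniform approximation to $|x|$ on $[-1,1]$ by a polynomial of degree at most $m$. We use the following classical facts.

**Theorem 1** (Bernstein, 1914; Varga and Carpenter, 1987; Lubinsky, 2007).

(a) *The limit $\beta=\lim_m mE_m=0.28016\ldots$ exists.*

(b) *$\beta$ is the infimum of $\sup_{x\in\mathbb R}\big||x|-F(x)\big|$ over entire functions $F$ of exponential type at most one.*

(c) *For every $m\ge1$ there are probability measures $\mu,\nu$ on $[-1,1]$ with the same first $m$ moments and $\int|x|\,d(\mu-\nu)=2E_m$.*

Part (c) is the usual duality for uniform approximation; see Cai and Low (2011, Lemma 1).

## 4 Estimation of the Conditional Bound

Write
$$\lambda=N/K,\qquad \ell=\log\min(K,\lambda),\qquad r_N=(\lambda\ell)^{-1/2}.$$

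**Proposition 1.** *Let Assumption 1 hold, and suppose that $K\to\infty$ and $N/K\to\infty$.*

(a) *For every $c>2\beta$ there is a design-conservative estimator such that*
$$\inf_{P\in\mathcal P_K}\mathbb P_P\big(\hat V_N\le\mathrm{CSVB}(P)+c\,r_N\big)\to1 .$$

(b) *For every $c<2\beta$, every design-conservative estimator satisfies*
$$\sup_{P\in\mathcal P_K}\mathbb P_P\big(\hat V_N>\mathrm{CSVB}(P)+c\,r_N\big)\to1 .$$
*The supremum may be restricted to laws with uniform $X$ and binary adjusted outcomes.*

*Proof.* See Appendices A and B. For (a), we construct a polynomial in the values $d_t(\varepsilon_i)$ of a stratum that can be estimated from the experiment. Up to a negligible error, it lies below $\sum_i|d_t(\varepsilon_i)|$ for every configuration of outcomes. For (b), we start from two mixtures of i.i.d. strata whose observable laws nearly agree. When $K>\sqrt N$, we remove the remaining discrepancy by inserting a small fraction of strata with dependent outcomes. ∎

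### 4.1 Calculation of the Estimator

The estimator is built from an approximation to $|x|$ that uses only frequencies up to one.

**Lemma 1.** *For every $b>\beta$ there are $c_0\in\mathbb R$ and a function $k$ of bounded variation on $[0,1]$ such that*
$$h(x)=c_0+\int_0^1\frac{1-\cos(xw)}{w^2}\,k(w)\,dw$$
*satisfies $|x|-2b\le h(x)\le|x|$ for all real $x$.*

The proof is in Appendix A. For $m\ge1$, $0<\Phi\le1$ and $y\in\mathbb R^m$, define
$$g_\Phi(y)=\frac{c_0}\Phi+\int_0^\Phi\Big(1-\operatorname{Re}\prod_{j=1}^m(1+\mathrm i\,y_j\tan\phi)\Big)\frac{k(\phi/\Phi)}{\phi^2}\,d\phi .\tag{3}$$
This polynomial is affine in each coordinate. Hence $\mathbb E g_\Phi(y)=g_\Phi(\mathbb Ey)$ when the coordinates are independent.

The observable signs
$$W_i^t=(2Z_i-1)\big(2\cdot\mathbf 1\{\varepsilon_i(Z_i)>t_{Z_i}\}-1\big)$$
have randomization mean $d_t(\varepsilon_i)$. Call the nonempty strata *cells*, after splitting any stratum with more than $N/2$ units, by index, into two parts of size at most $N/2$. There are at most $K+1$ cells. Fix $\theta\in(0,1)$, and for each cell $I$ put
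$$m_I=\max(|I|,\lambda/\ell),\qquad\Phi_I=\sqrt{\theta\ell/m_I}.$$
Let $\hat u$ be $u$ evaluated at the empirical distributions of the two arms. For large $N$, our estimator is
$$\hat V_N=\hat u-\frac1N\sum_I\int g_{\Phi_I}\big((W_i^t)_{i\in I}\big)\,dt+\frac{r_N}\ell .\tag{4}$$
For a vector of signs, the real part in (3) equals $\sec^m\phi\,\cos(\phi\sum_jy_j)$. The integral over $t$ is a finite sum over the grid of observed values. Only one-dimensional integrals need to be evaluated.

Appendix A shows that (4) satisfies Proposition 1(a) for every $c>2b/\sqrt\theta$.

*Remark.* The explicit choice $c_0=0$, $k\equiv2/\pi$ satisfies the conclusion of Lemma 1 with $b=2/\pi$. Indeed, in this case $|x|-h(x)=\frac2\pi\int_1^\infty(1-\cos xw)w^{-2}dw$. With $\theta$ near one, this choice is within a factor $2.3$ of the optimal excess.

### 4.2 Application to Linear Regression Adjustment

Suppose that the raw outcomes $Y_i(q)$ lie in $[0,1]$. Let $\xi(X)$ be a feature vector of fixed dimension with $\|\xi\|\le1$. Adjustment with slopes $a_1,a_0$ has scaled variance
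$$V_N(a)=S^2\big(Y(1)+Y(0)-a^\top\xi\big),\qquad a=a_1+a_0.$$
Let $\mathrm{CSVB}(P;a)$ be the largest variance of $Y(1)+Y(0)-a^\top\xi$ compatible with the conditional marginals of $P$. Compute (4) from the raw outcomes, call the result $\hat V_N(0)$, and set
$$\hat V_N(a)=\hat V_N(0)-4a^\top S(\xi,Y^{\rm obs})+a^\top S^2(\xi)a .$$

**Corollary 1.** *Let $K\to\infty$ and $N/K\to\infty$, and fix $R<\infty$. The conservativeness and excess statements of Proposition 1(a) hold for $\hat V_N(a)$, simultaneously over $\|a\|\le R$. Proposition 1(b), with binary raw outcomes, holds for each fixed $a$.*

*Proof.* The statistic $2S(\xi,Y^{\rm obs})$ is design-unbiased for $S(\xi,Y(1)+Y(0))$, with variance $O(1/N)$. Thus $\hat V_N(a)-\hat V_N(0)$ is within $O_p(N^{-1/2})$ of $V_N(a)-V_N(0)$, uniformly in $a$ and the population.

Under $\mathbb P_P$ it is also within $O_p(N^{-1/2})$ of $\mathrm{CSVB}(P;a)-\mathrm{CSVB}(P;0)$, because covariances with $\xi$ do not depend on the coupling. Since $N^{-1/2}=o(r_N/\ell)$, the last term of (4) absorbs these errors.

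For the lower bound, take any design-conservative estimator of $V_N(a)$. Subtract $\hat V_N(a)-\hat V_N(0)$ and add $r_N/\ell$. The result is design-conservative for $V_N(0)$, so Proposition 1(b) applies. ∎

*Remark.* The function $V_N(a)$ is uniformly Lipschitz on bounded sets. The corollary therefore permits estimated slopes that are within $O_p(N^{-1/2})$ of bounded population slopes, as in the usual setting for the estimator of Lin (2013).

## 5 More Covariate Values than Units

In this section $X$ is uniform on $\{1,\dots,K\}$. We call an estimator *sampling-conservative* if $\inf_P\mathbb P_P(\hat V_N\ge V_N)\to1$, where the infimum is over $P\in\mathcal P_K$ with uniform $X$. Every design-conservative estimator has this property.

### 5.1 Sharp Bounds of Order $m$

A *profile* $\Lambda$ is a probability distribution on the laws on $[0,1]^2$. Profiles form a compact set under weak convergence. In the *$\Lambda$-experiment*, we draw $H_1,\dots,H_K$ independently from $\Lambda$ and then sample the units from the resulting $P$. Put
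$$\bar H_\Lambda=\mathbb E_\Lambda H,\qquad\mathrm{CSVB}(\Lambda)=u(\bar H_\Lambda)-\mathbb E_\Lambda\int|\mathbb E_Hd_t|\,dt .$$
The *observable moments of order $r$* are
$$\mathbb E_\Lambda\prod_{j=1}^r\mathbb E_H\big[e_{q_j}^{\,l_j}\big],\qquad q_j\in\{0,1\},\quad l_j\in\{0,1,2,\dots\}.\tag{5}$$
Write $\Lambda'\sim_m\Lambda$ if all observable moments of order at most $m$ agree. For $m\in\{1,2,\dots,\infty\}$, define
$$\mathrm{SVB}^{(m)}(\Lambda)=\max_{\Lambda'\sim_m\Lambda}v(\bar H_{\Lambda'}).$$
These bounds decrease from the marginal bound to the conditional bound.

**Proposition 2.**

(a) *$\mathrm{SVB}^{(1)}(\Lambda)=\mathrm{SVB}(\bar H_\Lambda)$ and $\mathrm{SVB}^{(\infty)}(\Lambda)=\mathrm{CSVB}(\Lambda)$.*

(b) *For every finite $m$, $\max_\Lambda\{\mathrm{SVB}^{(m)}(\Lambda)-\mathrm{CSVB}(\Lambda)\}=2E_m$.*

(c) *For every finite $m$, some profile has $\mathrm{SVB}^{(m)}(\Lambda)>\mathrm{SVB}^{(m+1)}(\Lambda)$.*

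*Proof.* See Appendix C.1. ∎

### 5.2 The Attainable Bound

Say that $K_N$ has *depth* $m<\infty$ if
$$N^m/K^{m-1}\to\infty\quad\text{and}\quad N^{m+1}/K^m=O(1).$$
It has depth $\infty$ if the first condition holds for every $m$. For $K\asymp N^\gamma$, the depth is $1$ when $\gamma\ge2$. It is $m\ge2$ when $\frac{m+1}m\le\gamma<\frac m{m-1}$, and it is infinite when $\gamma\le1$.

**Proposition 3.** *Let Assumption 1 hold, let $X$ be uniform, and let $K\to\infty$.*

(a) *If $K$ has depth $m$, there is one sampling-conservative estimator that converges in probability to $\mathrm{SVB}^{(m)}(\Lambda)$ in every $\Lambda$-experiment.*

(b) *If $K$ has depth $m$, every sampling-conservative estimator satisfies $\hat V_N\ge\mathrm{SVB}^{(m)}(\Lambda)-o_p(1)$ in every $\Lambda$-experiment.*

(c) *If $K/N\to\infty$, every design-conservative estimator satisfies $\hat V_N\ge\mathrm{SVB}(\bar H_\Lambda)-o_p(1)$ in every $\Lambda$-experiment.*

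*Proof.* See Appendix C.2. ∎

*Remark.* When $K/N\to\infty$, all but a vanishing fraction of units are alone in their strata. Given the covariates, the adjusted outcomes of such a unit are independent of all other units, so a model fitted to the others cannot predict them. The covariate can nevertheless tighten the variance bound, because random sampling makes the few repeated values representative.

## 6 An Exact Example

Let $\Lambda$ be the law of $J_\delta$, where $\delta=\sin U$ and $U$ is uniform on $[0,2\pi]$. Appendix C.3 shows that
$$\mathrm{SVB}^{(m)}(\Lambda)=1-\frac1L\cot\frac\pi{2L},\qquad L=\lfloor m/2\rfloor+1.\tag{6}$$
The true scaled variance converges to $1-2/\pi$, while the marginal bound is $1$. For $K\asymp N^\gamma$, Proposition 3 gives the following values.

| Range of $\gamma$ | Best sampling-conservative limit |
|---|---|
| $\gamma\ge2$ | $1$ |
| $4/3\le\gamma<2$ | $1/2$ |
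| $6/5\le\gamma<4/3$ | $1-1/\sqrt3\approx0.423$ |
| $8/7\le\gamma<6/5$ | $(3-\sqrt2)/4\approx0.396$ |
| $\vdots$ | $\vdots$ |
| $0<\gamma\le1$ | $1-2/\pi\approx0.363$ |

This single profile has infinitely many steps. By contrast, no design-conservative estimator has a limit below $1$ for any $\gamma>1$.

## 7 Conclusion

For balanced experiments with bounded adjusted outcomes, we have determined how closely a design-conservative estimator can approach the conditional sharp bound when strata are numerous and large on average. With many more equally likely strata than units, the marginal bound of Mikhaeil and Green is the best design-conservative bound in every $\Lambda$-experiment. Random sampling then permits further gains, described by the bounds of order $m$.

Our results are asymptotic, and the logarithmic gain in Proposition 1 grows slowly. We have not treated unbalanced designs or unbounded outcomes. The exact design-conservative optimum when $N/K$ has a finite positive limit also remains open.

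## References

Aronow, P. M., Green, D. P., and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. *Annals of Statistics*, 42, 850–871.

Bai, Y., Huang, X., Romano, J. P., Shaikh, A. M., and Tabord-Meehan, M. (2025). A new design-based variance estimator for finely stratified experiments. arXiv:2503.10851.

Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica*, 37, 1–57.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 1012–1041.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Annals of Probability*, 8, 745–764.

Ding, P., Feller, A., and Miratrix, L. (2019). Decomposing treatment effect variation. *Journal of the American Statistical Association*, 114, 304–317.

Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

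Jiao, J., Han, Y., and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64, 6672–6706.

Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Lin, S., Gao, Z., Blanchet, J., and Glynn, P. (2026). Statistical inference in causal partial identification with smooth densities. arXiv:2602.20681.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Annals of Applied Statistics*, 7, 295–318.

Lubinsky, D. S. (2007). On the Bernstein constants of polynomial approximation. *Constructive Approximation*, 25, 303–366.

Mikhaeil, J. M. and Green, D. P. (2024). Sharp bounds on the variance of general regression adjustment in randomized experiments. arXiv:2411.00191.

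Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39, 813–842.

Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems*, 30.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40, 1927–1968.

Varga, R. S. and Carpenter, A. J. (1987). On a conjecture of S. Bernstein in approximation theory. *Mathematics of the USSR-Sbornik*, 57, 547–560.

Wang, R., Wang, Q., Miao, W., and Zhou, X. (2020). Sharp bounds for variance of treatment effect estimators in the finite population in the presence of covariates. arXiv:2011.09829.

Yu, H., Zhu, K., and Liu, H. (2024). Sharp variance estimator and causal bootstrap in stratified randomized experiments. arXiv:2401.16667.

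# Appendix

## A Approximation Results and Proof of Proposition 1(a)

### A.1 Proof of Lemma 1

Fix $b_1\in(\beta,b)$. By Theorem 1(b), some entire $F$ of exponential type at most one satisfies $\big|F(x)-|x|\big|\le b_1$ on $\mathbb R$. By symmetrization, we may take $F$ real and even on $\mathbb R$. Let
$$F_0(x)=\frac2\pi\Big(1+\int_0^1\frac{1-\cos xw}{w^2}\,dw\Big).$$
This function also has type at most one. The difference $F_0(x)-|x|=\frac2\pi\int_1^\infty w^{-2}\cos(xw)\,dw$ is bounded and vanishes at infinity.

Let $\psi$ be the square of the characteristic function of a smooth even density supported on $[-1/2,1/2]$. Then $\psi$ is a Schwartz function of type at most one, with $0\le\psi\le1$ and $\psi(0)=1$. Set
$$F_\eta(x)=F_0(x)+\psi(\eta x)\big(F(x)-F_0(x)\big).$$
At each real $x$, this is a convex combination of $F$ and $F_0$. The error of $F_0$ exceeds $b_1$ only on a bounded set, and there $\psi(\eta x)\to1$ uniformly as $\eta\downarrow0$. Hence $\sup_x\big|F_\eta(x)-|x|\big|\le b_1+o(1)$.

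The function $F_\eta-F_0$ is even, has type at most $1+\eta$, and decays faster than every power on $\mathbb R$. By the Paley–Wiener theorem, it equals $\int_0^{1+\eta}\cos(xw)\chi(w)\,dw$ for a smooth real $\chi$. Therefore
$$F_\eta(x)=F_\eta(0)+\int_0^{1+\eta}\frac{1-\cos xw}{w^2}\Big(\frac2\pi\mathbf 1\{w\le1\}-w^2\chi(w)\Big)dw .$$
For small $\eta$, the function $h(x)=(1+\eta)F_\eta\big(x/(1+\eta)\big)-b$ has the required form and bounds. ∎

### A.2 An Inequality for Every Configuration

**Lemma 2.** *There is a constant $C$, depending only on $k$, with the following property. Put $G=\sec^m\Phi$ and suppose $C\Phi G\le1/2$. For $y\in\{-1,0,1\}^m$, let $n=\sum_j|y_j|$ and $\sigma=|\sum_jy_j|$. Then*

1. *$g_\Phi(y)\le n+2CG$;*
2. *$g_\Phi(y)\ge n-2b/\Phi-CG$ whenever $\sigma=n$;*
3. *$|g_\Phi(y)-\sigma|\le2b/\Phi+Cm\Phi G$.*

*Proof.* The real part in (3) is $\sec^n\phi\,\cos(\sigma\phi)$. Thus
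$$g_\Phi(y)=\frac{h(\sigma\Phi)}\Phi-D,\qquad D=\int_0^\Phi\frac{\sec^n\phi-1}{\phi^2}\,k(\phi/\Phi)\cos(\sigma\phi)\,d\phi .$$
The first term lies in $[\sigma-2b/\Phi,\sigma]$.

The secant is even and has nonnegative Taylor coefficients. So $(\sec^n\phi-1)/\phi^2$ is nonnegative and nondecreasing on $[0,\Phi]$. Its value at $\Phi$ is at most $G(1-\cos^n\Phi)/\Phi^2\le nG/2$. Its product with $k(\phi/\Phi)$ therefore has supremum norm and total variation at most a constant times $nG$. Bounding $D$ directly, and also by integration by parts, gives
$$|D|\le CnG\min(\Phi,1/\sigma).$$
Claims 2 and 3 follow. For claim 1, if $\sigma\le n/2$, then $g_\Phi(y)\le n/2+CnG\Phi\le n$. If $\sigma>n/2$, then $|D|\le2CG$. ∎

### A.3 Proof of Proposition 1(a)

Choose $b>\beta$ and $\theta<1$ with $2b/\sqrt\theta<c$, and use (4). All bounds below are uniform over populations and over $P$.

*(i) Sizes of the errors.* Since $\lambda\ge e^\ell$, we have $\Phi_I\le\ell e^{-\ell/2}$. The inequality $\log\sec\phi\le\phi^2/2+\phi^4$ on $[0,1]$ then gives
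$$G_I:=\sec^{|I|}\Phi_I\le2e^{\theta\ell/2}$$
for large $N$. In particular, $\Phi_IG_I\to0$, so Lemma 2 applies to every cell. Also,
$$\sum_Im_I\le N+(K+1)\lambda/\ell=(1+o(1))N .$$
Because $K\ge e^\ell$, $\lambda\ge e^\ell$ and $\theta<1$,
$$\frac1N\sum_IG_I=o(r_N/\ell),\qquad\sqrt{\ell e^{\theta\ell}/N}=o(r_N/\ell).\tag{7}$$

Suppose $y\in\{-1,0,1\}^{I}$ has independent coordinates. Then $\operatorname{Var}|\sum_jy_j|\le|I|$, and claim 3 of Lemma 2 gives
$$\operatorname{Var}g_{\Phi_I}(y)=O(m_I\ell e^{\theta\ell}).\tag{8}$$
By Jensen's inequality, the same variance bound holds after averaging such variables over $t$.

*(ii) Randomization error.* Fix the population. Write $\hat T$ for the term subtracted in (4). Let $T$ be the same expression with $W_i^t$ replaced by $d_t(\varepsilon_i)$. If the assignments were independent fair coins, the cell contributions to $N(\hat T-T)$ would be independent and centered, with variances bounded by (8).

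To pass to complete randomization, divide the cells into at most three groups, each with at most $N/2$ units. To do so, list the cells and find the one at which the running total first exceeds $N/2$. Take the earlier cells, that cell, and the later cells as the three groups.

On $s\le N/2$ units, any assignment pattern has probability at most
$$\frac{\max_j\binom{N-s}j}{\binom N{N/2}}\le\frac{2^{N-s}/\sqrt{N-s}}{2^N/\sqrt{2N}}\le2\cdot2^{-s}.$$
The second moment of each group's error is thus at most twice its value under fair coins. By (7) and (8), $\hat T-T=o_p(r_N/\ell)$. Finally, $\hat u-u(\Gamma_N)=O_p(N^{-1/2})$, since $u$ is a polynomial in four means of bounded variables. Hence
$$\hat V_N=u(\Gamma_N)-T+(1+o_p(1))\,r_N/\ell .\tag{9}$$

*(iii) Conservativeness.* Claim 1 of Lemma 2 and (7) give
$$T\le\int\mathbb E_{\Gamma_N}|d_t|\,dt+o(r_N/\ell).$$
Combine this with (1), (9) and $V_N\le v(\Gamma_N)+1/(N-1)$. We obtain $\hat V_N-V_N\ge(1-o_p(1))r_N/\ell$, so the estimator is design-conservative.

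*(iv) Excess.* Now sample from $P$ and condition on the covariates. In a cell $I$ of stratum $x$, the variables $d_t(\varepsilon_i)$ are independent with mean $\delta=\mathbb E_{H_x}d_t$. The expectation of $g_{\Phi_I}$ depends only on this mean. We may therefore compute it using independent variables with values in $\{0,\operatorname{sign}\delta\}$ and mean $\delta$. For these variables $\sigma=n$, so claim 2 gives
$$\mathbb E\big[g_{\Phi_I}\big((d_t(\varepsilon_i))_{i\in I}\big)\mid X\big]\ge|I|\,|\delta|-2b/\Phi_I-CG_I .$$
By the Cauchy–Schwarz inequality,
$$\frac1N\sum_I\frac1{\Phi_I}\le\frac{\sqrt{(K+1)\sum_Im_I}}{N\sqrt{\theta\ell}}=(1+o(1))\frac{r_N}{\sqrt\theta}.$$
The cells are conditionally independent, so (7) and (8) give $T-\mathbb E[T\mid X]=o_p(r_N)$. Consequently,
$$T\ge\frac1N\sum_{i=1}^N\int|\mathbb E_{H_{X_i}}d_t|\,dt-\Big(\frac{2b}{\sqrt\theta}+o_p(1)\Big)r_N .$$
The first term is an average of bounded i.i.d. variables, and $u(\Gamma_N)=u(\bar H)+O_p(N^{-1/2})$. Substitution in (9) yields
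$$\hat V_N\le\mathrm{CSVB}(P)+\big(2b/\sqrt\theta+o_p(1)\big)r_N .\qquad∎$$

## B Proof of Proposition 1(b)

### B.1 Two Mixtures with Nearly Equal Likelihoods

Let $B_\delta^m$ be the law of $m$ independent signs with mean $\delta$. For a probability measure $\mu$, put $B_\mu^m=\int B_\delta^m\,\mu(d\delta)$.

**Lemma 3.** *Fix $\vartheta>1$. Let $\ell\to\infty$, and let $M\ge e^\ell$ be an integer. There are probability measures $\pi_1,\pi_2$ on $[-\alpha,\alpha]$, with $\alpha=O(\ell^{3/2}M^{-1/2})$, such that*
$$\int|\delta|\,d(\pi_1-\pi_2)=\frac{2\beta+o(1)}{\sqrt{\vartheta M\ell}} .$$
*Moreover, for some $\kappa=e^{-(\vartheta/2+o(1))\ell}$,*
$$|B_{\pi_1}^m(w)-B_{\pi_2}^m(w)|\le\kappa\,B_{\pi_2}^m(w)\qquad\text{for all }m\le M\text{ and }w\in\{\pm1\}^m.\tag{10}$$

*Proof.* Set
$$L=\lceil\ell^2\rceil,\qquad A=\frac L{\sqrt{\vartheta M\ell}},\qquad s=\frac{\vartheta\ell}L .$$
Then $A\to0$, $s\to0$, and $Ls=MA^2s^2=\vartheta\ell$. Take the measures $\mu,\nu$ of Theorem 1(c) for degree $L$, rescaled to $[-A,A]$.

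Fix $w$ and let $q(z)=\prod_{j=1}^m(1+w_jz)/2$. Expand $q(Ax)=\sum_jc_jT_j(x)$ in Chebyshev polynomials, and put $z_\phi=A\cos(\phi+\mathrm is)$. For $j\ge1$, the coefficient of $e^{-\mathrm ij\phi}$ in $q(z_\phi)$ is $c_je^{js}/2$. It is bounded in modulus by the average of $|q(z_\phi)|$. Since the first $L$ moments of $\mu$ and $\nu$ agree,
$$|B_\mu^m(w)-B_\nu^m(w)|\le2\sum_{j>L}|c_j|\le\frac{4e^{-Ls}}s\int_0^{2\pi}|q(z_\phi)|\,\frac{d\phi}{2\pi}.\tag{11}$$

The modulus on the right is a multiple of a product probability:
$$|q(z)|=R(z)^mB_{\delta(z)}^m(w),\qquad R(z)=\frac{|1+z|+|1-z|}2,\qquad\delta(z)=\frac{|1+z|-|1-z|}{2R(z)}.$$
For $z=x+\mathrm iy$ with $|x|<1$, we have
$$1\le R(z)\le1+\frac{y^2}{2(1-x^2)},\qquad|\delta(z)|\le|z| .$$
On our curve, $|y|\le A\sinh s$ and $|z|\le\alpha:=A\cosh s$. It follows that $R(z_\phi)^m\le e^{(\vartheta/2+o(1))\ell}$, uniformly in $\phi$ and $m\le M$.

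Let $\zeta$ be the law of $\delta(z_\phi)$ for uniform $\phi$. It does not depend on $m$ or $w$. Inequality (11) becomes
$$|B_\mu^m-B_\nu^m|\le\kappa_0B_\zeta^m,\qquad\kappa_0=e^{-(\vartheta/2+o(1))\ell}.$$
Define $\pi_1=(1-1/\ell)\mu+\zeta/\ell$ and $\pi_2=(1-1/\ell)\nu+\zeta/\ell$. Then (10) holds with $\kappa=\ell\kappa_0$. The absolute moments differ by $(1-1/\ell)\,2AE_L$, which has the stated form by Theorem 1(a). ∎

### B.2 The Lower Bound

We may assume $c>0$. Choose $\vartheta>1$ and $c'$ with $c<c'<2\beta/\vartheta$. Apply Lemma 3 with $M=\lceil\vartheta\lambda\rceil$, and write $\bar\delta_j=\int|\delta|\,d\pi_j$. Then
$$\bar\delta_1-\bar\delta_2=(2\beta/\vartheta+o(1))\,r_N,\qquad\frac{\alpha^2}K+\frac1N=o(r_N^2).\tag{12}$$
The second relation uses $\ell^4/K\to0$.

*(i) The first population.* Draw $\delta_1,\dots,\delta_K$ independently from $\pi_1$. Let $P$ have uniform $X$ and $H_x=J_{\delta_x}$, and sample the units from $P$. By (2) and (12),
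$$\mathrm{CSVB}(P)=1-\bar\delta_1+o_p(r_N).\tag{13}$$
Given $(X,Z)$, the observed outcomes are equivalent to the signs $W_i=(2Z_i-1)(2\varepsilon_i(Z_i)-1)$. Under $J_\delta$, such a sign has mean $\delta$ in either arm. The strata are thus independent, and a stratum of size $m$ has sign law $B_{\pi_1}^m$ for every assignment.

*(ii) The second population.* Draw $X$ as before. Generate each stratum in the same way, except that strata with at most $M$ units use $\pi_2$ in place of $\pi_1$.

If $K\le\lambda$, this completes the construction. Here $K=e^\ell$. By (10), the chi-squared divergence between the two data laws is at most $(1+\kappa^2)^K-1\to0$.

If $K>\lambda$, we add a step. By (10),
$$Q^m=\frac{B_{\pi_1}^m-(1-\kappa)B_{\pi_2}^m}\kappa$$
is a probability distribution for every $m\le M$. Independently with probability $\kappa$, overwrite each stratum of size $m\le M$ as follows. Draw $w\sim Q^m$ and set
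$$\varepsilon_i(1)=\frac{1+w_i}2,\qquad\varepsilon_i(0)=\frac{1-w_i}2 .$$
An overwritten stratum displays the signs $w$ whatever the assignment. Each stratum of size $m\le M$ now has sign law $(1-\kappa)B_{\pi_2}^m+\kappa Q^m=B_{\pi_1}^m$. The two data laws are therefore identical. In this case $\lambda=e^\ell$, so the expected fraction of overwritten units is at most $\kappa=\lambda^{-\vartheta/2+o(1)}=o(r_N)$.

*(iii) The variance in the second population.* Let $D_N$ be the fraction of units with $\varepsilon_i(1)\ne\varepsilon_i(0)$. For binary outcomes,
$$V_N\ge v(\Gamma_N)=1-D_N-\Big(\frac1N\sum_i\big(\varepsilon_i(1)+\varepsilon_i(0)-1\big)\Big)^2 .$$
Given which units have unequal outcomes, the nonzero summands are independent fair signs. The square is thus $O_p(1/N)$.

Let $N_x$ be the stratum sizes, and let $\omega$ be the fraction of units in strata of size at most $M$. Chebyshev's inequality gives
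$$\mathbb E(1-\omega)=\mathbb P\big(\mathrm{Bin}(N-1,1/K)\ge M\big)\le\frac1{(\vartheta-1)^2\lambda}\to0.$$
Before any overwriting,
$$\mathbb E[D_N\mid X]=\bar\delta_1-\omega(\bar\delta_1-\bar\delta_2),$$
$$\mathbb E\operatorname{Var}(D_N\mid X)\le\frac1{N^2}\,\mathbb E\sum_x(\alpha^2N_x^2+N_x)\le\frac{\alpha^2}K+\frac2N .$$
Overwriting changes $D_N$ by $o_p(r_N)$. With (12), we obtain
$$V_N\ge1-\bar\delta_1+(2\beta/\vartheta-o_p(1))\,r_N .$$

*(iv) Conclusion.* The second population is generated independently of $Z$. A design-conservative estimator therefore satisfies $\hat V_N\ge1-\bar\delta_1+c'r_N$ there with probability tending to one. This event depends only on the data. By (ii), its probability also tends to one for the first population. By (13), the average of $\mathbb P_P(\hat V_N>\mathrm{CSVB}(P)+cr_N)$ over our random $P$ tends to one, and hence so does the supremum. ∎

## C Proofs for the Bounds of Order $m$

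We use one observation repeatedly. Draw $H\sim\Lambda$, draw $r$ units independently from $H$, and observe them in specified arms. The resulting law on $[0,1]^r$ has moments (5) and is determined by them. If $\Lambda'\sim_m\Lambda$, these laws therefore agree for all $r\le m$. In particular,
$$\mathbb E_{\Lambda'}(\mathbb E_Hd_t)^r=\mathbb E_\Lambda(\mathbb E_Hd_t)^r\qquad\text{for all }t\text{ and }r\le m.\tag{14}$$

### C.1 Proof of Proposition 2

*(a) and (b).* The moments of order one determine exactly the marginals of $\bar H_\Lambda$. Every coupling of these marginals is the mean of a one-point profile. This proves the first identity in (a).

Replacing each $H$ by the comonotone coupling of its marginals preserves all observable moments. Hence $\mathrm{SVB}^{(m)}\ge\mathrm{CSVB}$ for every $m\le\infty$.

Conversely, let $\Lambda'\sim_m\Lambda$ with $m$ finite. Apply (14) to the best polynomial approximation of $|x|$ of degree $m$. This gives
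$$v(\bar H_{\Lambda'})\le\mathrm{CSVB}(\Lambda')\le\mathrm{CSVB}(\Lambda)+2E_m .$$
Letting $m\to\infty$ completes (a).

For equality in (b), let $\Lambda$ and $\Lambda'$ be the laws of $J_\delta$ under the measures $\mu$ and $\nu$ of Theorem 1(c). The marginals of $J_\delta$ are affine in $\delta$, so $\Lambda'\sim_m\Lambda$. By (2), $v(\bar H_{\Lambda'})-\mathrm{CSVB}(\Lambda)=2E_m$.

*(c).* Let $\mu_\pm$ be the law of $y=\cos\phi$, where $\phi$ is uniform on the $m+1$ solutions of $\cos((m+1)\phi)=\pm1$ in $[0,2\pi)$. These laws are distinct and have the same first $m$ moments. The function $z\mapsto\mathbb E|y-z|$ determines a law, and outside $[-1,1]$ it depends only on the mean. So its values under $\mu_+$ and $\mu_-$ differ at some $z\in[-1,1]$.

Let $\Lambda_\pm$ be the profile of comonotone binary laws with success probabilities $(1+y)/2$ and $(1+z)/2$, where $y\sim\mu_\pm$. Then $\Lambda_+\sim_m\Lambda_-$, and their conditional bounds differ. Let $\Lambda$ be the profile with the smaller conditional bound. It follows that $\mathrm{SVB}^{(m)}(\Lambda)>\mathrm{CSVB}(\Lambda)$.

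Now let $\Lambda'\sim_{m+1}\Lambda$. The moments of order one force binary outcomes. Those of order two force the control success probability to equal $(1+z)/2$ almost surely. Write the treated success probability as $(1+y)/2$. The identity $\mathbb ET_{m+1}(y)=\pm1$ confines $y$ to the support of the corresponding $\mu_\pm$. This support has at most $m+1$ points, so the first $m$ moments determine the weights. Thus $\mathrm{CSVB}(\Lambda')=\mathrm{CSVB}(\Lambda)$, and so $\mathrm{SVB}^{(m+1)}(\Lambda)=\mathrm{CSVB}(\Lambda)$. ∎

### C.2 Proof of Proposition 3

*(b).* Let $\Lambda'$ attain $\mathrm{SVB}^{(m)}(\Lambda)$. For $\eta\in(0,1)$, put $\Lambda''=(1-\eta)\Lambda'+\eta\Lambda$. Since $v$ is affine when the marginals are fixed, the $\Lambda''$-experiment has
$$V_N\overset p\to v(\bar H_{\Lambda''})\ge\mathrm{SVB}^{(m)}(\Lambda)-\eta .$$
This experiment is a mixture of laws $\mathbb P_P$ with uniform $X$. The event $\mathcal A_N=\{\hat V_N<\mathrm{SVB}^{(m)}(\Lambda)-2\eta\}$ therefore has vanishing probability in it.

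Given $(X,Z)$, the strata are independent. Those with at most $m$ units have the same observable law under $\Lambda$ and $\Lambda''$. Every other stratum has likelihood ratio at most $1/\eta$, because $\Lambda\le\Lambda''/\eta$. Let $n_*$ count these larger strata. For every integer $j\ge0$,
$$\mathbb P_\Lambda(\mathcal A_N)\le\mathbb P(n_*>j)+\eta^{-j}\,\mathbb P_{\Lambda''}(\mathcal A_N).$$
For finite depth, $\mathbb En_*\le\binom N{m+1}K^{-m}=O(1)$. For infinite depth, $n_*=0$. Letting $N\to\infty$ and then $j\to\infty$ shows that $\mathbb P_\Lambda(\mathcal A_N)\to0$. Since $\eta$ is arbitrary, (b) follows.

*(a).* Let $\Lambda_P$ be the empirical distribution of $H_1,\dots,H_K$. To estimate its moment (5), average
$$K^{r-1}\mathbf 1\{X_{i_1}=\dots=X_{i_r}\}\prod_{j=1}^r\varepsilon_{i_j}(q_j)^{l_j}$$
over tuples of distinct units with $Z_{i_j}=q_j$. Use zero if there is no such tuple. For $N\ge2r$, this estimate is unbiased given $Z$.

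Terms from disjoint tuples are independent. A fraction $O(N^{-j})$ of pairs of tuples share $j\ge1$ units, and for such a pair the expected product is at most $K^{j-1}$. The variance is therefore
$$O\Big(\sum_{j=1}^r\frac{K^{j-1}}{N^j}\Big).$$
This tends to zero for each finite $r\le m$, uniformly in $P$. Indeed, for finite $m$ the summands belong to a geometric sequence whose first and $m$th terms vanish. For infinite depth, each summand vanishes by definition.

List the moments of order at most $m$ as $\Psi_1,\Psi_2,\dots$, and truncate their estimates $\hat\Psi_j$ to $[0,1]$. Define
$$\Delta(\Lambda')=\sum_j2^{-j}|\hat\Psi_j-\Psi_j(\Lambda')|,\qquad\eta_N=\Big(\sup_P\mathbb E_P\Delta(\Lambda_P)\Big)^{1/2}+N^{-1/4}.$$
The supremum is over laws with uniform $X$, and the variance bound shows that $\eta_N\to0$. Set
$$\hat V_N=\eta_N+\max\{v(\bar H_{\Lambda'}):\Delta(\Lambda')\le\eta_N\},$$
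with $\hat V_N=2$ if the feasible set is empty.

By Markov's inequality, $\Lambda_P$ is feasible with probability tending to one, uniformly in $P$. Also, $V_N=v(\bar H_{\Lambda_P})+O_p(N^{-1/2})$ uniformly. Hence the estimator is sampling-conservative.

In the $\Lambda$-experiment, $\Psi_j(\Lambda_P)\overset p\to\Psi_j(\Lambda)$ for each $j$. Thus $\sum_j2^{-j}|\Psi_j(\Lambda')-\Psi_j(\Lambda)|=o_p(1)$ uniformly over feasible $\Lambda'$. The set of profiles is compact, and the $\Psi_j$ and $v$ are continuous. It follows that $\hat V_N\le\mathrm{SVB}^{(m)}(\Lambda)+o_p(1)$. Part (b) gives the reverse inequality.

*(c).* Start from the $\Lambda$-experiment. For every unit that is alone in its stratum, redraw $\varepsilon_i$ independently from the comonotone coupling of the marginals of $\bar H_\Lambda$. The law of the data does not change. The expected fraction of units not redrawn is at most $N/K\to0$, so the new population has $V_N\overset p\to\mathrm{SVB}(\bar H_\Lambda)$. A design-conservative estimator is at least this $V_N$ with probability tending to one, which proves the claim. ∎

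### C.3 Proof of Equation (6)

Let $\nu$ be the law of $\pm\sin(\pi j/L)$, with a fair sign and $j$ uniform on $\{0,\dots,L-1\}$. Its odd moments vanish. For $r\le L-1$, the function $\sin^{2r}\phi$ is a trigonometric polynomial of degree $r$ in $2\phi$, so its average over this grid equals its average over the circle. Hence $\nu$ matches the first $m$ moments of $\sin U$. By (2),
$$\mathrm{SVB}^{(m)}(\Lambda)\ge1-\int|\delta|\,d\nu=1-\frac1L\cot\frac\pi{2L}.$$

For the reverse inequality, let $p$ be the polynomial of degree at most $L-1$ that interpolates $\sqrt y$ at the points $y_j=\sin^2(\pi j/L)$, $0\le j<L$, counted with multiplicity. Zero is a simple node and all interior nodes are double. One is a simple node when $L$ is even and is not a node otherwise.

The $L$th derivative of $\sqrt y$ has sign $(-1)^{L-1}$ on $(0,1]$, and so does $\prod_j(y-y_j)$ away from the nodes. The interpolation remainder formula, which needs only continuity at the simple node zero, gives $p(y)\le\sqrt y$ on $[0,1]$.

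Thus $p(\delta^2)\le|\delta|$, with equality on the support of $\nu$. This polynomial has degree at most $m$ in $\delta$. For any $\Lambda'\sim_m\Lambda$, equations (1) and (14) now give
$$v(\bar H_{\Lambda'})\le1-\mathbb E\,p(\sin^2U)=1-\int|\delta|\,d\nu .\qquad∎$$
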